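\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Blocking: Minimax Regret of Collaborative Bandits\\ when Users Agree Only on Their Golden Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In blocked collaborative bandits, each of $M$ users receives $T$ recommendations from $N$ items, and no user may receive an item more than $B$ times. The optimal policy gives every user her $L=T/B$ best items, called \emph{golden}. Pal, Suggala, Shanmugam and Jain showed that the unblocked regret rate survives at $B=\Theta(\log T)$ if users form $O(1)$ clusters with identical, fixed and incoherent reward vectors. We keep only the part of this model on which the optimal policy depends: users in a cluster share their golden items. Their mean rewards may differ, and the means of the other items may react to the history as long as those items stay inferior. For any fixed number $C\ge2$ of clusters, every budget $B$, and all $M,N,T$ with $N\ge 2L$, we prove that the minimax per-user regret is
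\[
\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{T\big(N/M+\min\{L,\,N/L\}\big)}\Big\}\Big).
\]
Without blocking, the weaker assumptions therefore cost nothing. For $B=1$ or $B=\Theta(\log T)$, the regret stays nearly linear until $T\approx\sqrt N$, for any polynomial number of users. The same rate holds for fixed reward matrices when $N^2\ge ML^4$. One of our two upper bounds needs no structure on the rewards: it competes with the best $C$ catalogs on an arbitrary matrix.
\end{abstract}

\section{Introduction}

A recommendation system can offer a film or a book to the same person only a few times. It cannot learn her taste for that item by repetition, so it has to borrow information from other users. Bresler, Chen and Shah \cite{BCS} modeled this with latent clusters of users, and Pal et al.\ \cite{Blocked} developed their model into \emph{blocked collaborative bandits}. There are $M$ users in $C=O(1)$ unknown clusters, $N$ items and $T$ rounds. In every round each user receives an item and returns a noisy reward. An item is blocked for a user once she has received it $B$ times. Regret is measured against the policy that gives each user her $L=T/B$ \emph{golden} items $B$ times each.

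The basic question is what the budget constraint costs. For $B=T$, the optimal per-user regret is $\widetilde\Theta(\sqrt{T(1+N/M)})$ \cite{Lattice,Lee,LuZhang}. The main theorem of \cite{Blocked} gives the same upper bound for $B=\Theta(\log T)$, which suggests that blocking is nearly free. That theorem requires the users of a cluster to have the same fixed mean on every item. It also requires incoherence and conditioning of many sub-matrices. Its authors remark that small differences within a cluster can be tolerated at an additional cost in regret.

Real users rate on different scales and disagree about items they do not care for. Their response to a mediocre item also depends on what they have already seen. None of this affects the optimal policy as long as the golden items stay the same. We ask what blocking costs when agreement on golden items is the only assumption.

\begin{table}[t]
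\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{c||c|c|c}
\hline
Paper & Budget & Structure & Per-user regret\\ \hline\hline
\cite{Lattice,Lee,LuZhang} & $B=T$ & identical fixed rows & $\widetilde\Theta(\sqrt{T(1+N/M)})$\\ \hline
\cite{Ariu} & $B=1$ & identical fixed rows, item clusters & gap-dependent bounds\\ \hline
\cite{Blocked} & $B=\Theta(\log T)$ & identical fixed rows, incoherence & $\widetilde O(\sqrt{T(1+N/M)})$\\ \hline
\textbf{This work} & every $B$ & shared golden items only & $\widetilde\Theta\big(\sqrt{T(\min\{L,N/L\}+N/M)}\big)$\\ \hline
\end{tabular}}
\caption{\small Regret for $C=O(1)$ clusters. Here $L=T/B$, and all rates are capped at $T$.}
\end{table}

\medskip\noindent\textbf{This Work.} We determine the minimax regret up to logarithmic factors for every budget (Theorem~\ref{thm:main}). Blocking raises the effective number of arms per user from $N/M+1$ to $N/M+\min\{L,N/L\}$. The new term is small when golden items are very few, and also when they form a constant fraction of all items. In between it is polynomially large, and polynomially many users cannot reduce it. Thus the conclusion that blocking is free does not survive changes to the rewards that leave the optimal policy intact. We also show that history dependence is not needed for this: differences among users in a fixed matrix already force a polynomial loss, and they force the full rate when $N^2\ge ML^4$ (Theorem~\ref{thm:static}).

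\medskip\noindent\textbf{Techniques.} The reward matrix can have full rank, so matrix completion is unavailable. We use a different algorithm for each side of the minimum.

\texttt{B-GOSSIP} attains the term $L$. Users test items that are either drawn at random or copied from another user's short list. This rule is due to Awerbuch et al.\ \cite{APPT}, whose users seek a single good item from noiseless feedback. Tests at several accuracies appear in \cite{Lee}, and with early stopping in \cite{LuZhang}. Our addition is a list of size $O(L)$ from which a useful golden item is never displaced, although the user does not know which reward level makes an item golden.

\texttt{B-SCAN} attains the term $N/L$. Each user goes once through a random ordering of the $NB$ item copies, accepting each with its posterior probability of being golden. This enforces the budget and keeps the regret linear in the unknown golden sets. The analysis combines the information-theoretic method \cite{RVR}, minimax duality \cite{BDKP,LS19} and importance weights \cite{EXP4}. Because all users act simultaneously, it separates posterior drift from sampling noise, much as in bandits with delay \cite{CGM}. The factor $N/L$ is analogous to the smoothing factor of \cite{KLSZ}.

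In the main lower bound, one cluster grows slightly tired of the other cluster's golden items. The effect is tuned so that the responses of a random user are \emph{exactly} fair coin flips up to a stopping time. For fixed matrices, we hide the golden items among decoy groups using moment matching \cite{LNS}, and show that assembling any one group is expensive.

\medskip\noindent\textbf{Other Related Work:}

\noindent\textit{Collaborative filtering without repetition.} The objective in \cite{BCS} is the number of likeable items recommended. Near-optimal regret for noiseless random models with user and item types is obtained in \cite{BK,KB}, and adversarial biclustered matrices are treated in \cite{Pasteris}.

\noindent\textit{Weak clusters.} Baby and Pal \cite{Hott} consider users who share only a best item, in a fixed low-rank matrix without blocking.

\noindent\textit{Semi-random models.} Adversaries that make only seemingly helpful changes were introduced for planted graph problems \cite{BS,FK}. They are known to shift the threshold for community detection \cite{MPW}. In our problem such an adversary is harmless without blocking and polynomially costly with it.

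\section{Problem Setting and Background}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(MNT)$, and $c$ denotes positive absolute constants.

\medskip\noindent\textbf{Problem Setting.} As in \cite{Blocked}, $L=T/B$ is an integer and $N\ge L$. Before round $t$, the environment fixes a hidden matrix $\mu^t\in[0,1]^{M\times N}$ as a function of earlier recommendations and rewards. The algorithm then recommends an item $\rho_u(t)$ to every user $u$ simultaneously. No item may be recommended to a user more than $B$ times. Given the past and these recommendations, the rewards are independent, lie in $[0,1]$, and have means $\mu^t_{u\rho_u(t)}$.

\begin{defn}\label{def:model}
An instance has \emph{$C$ golden clusters} if there are sets $S_1,\dots,S_M\subseteq[N]$ of size $L$, at most $C$ of them distinct, and numbers $P_{uj}$, such that in every round and after every history
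\[
\mu^t_{uj}=P_{uj}\quad(j\in S_u),\qquad\qquad \mu^t_{uj}\le\theta_u:=\min_{i\in S_u}P_{ui}\quad(j\notin S_u).
\]
The items of $S_u$ are \emph{golden} for $u$. The instance is \emph{stationary} if $\mu^t$ is one fixed matrix.
\end{defn}

There is no condition on gaps, rank or cluster sizes. Recommending each golden item $B$ times is optimal, so we use the regret of \cite{Blocked}:
\begin{equation}\label{eq:reg}
\Reg(T)=\frac1M\sum_{u=1}^M\Big(B\sum_{j\in S_u}P_{uj}-\E\sum_{t=1}^T\mu^t_{u\rho_u(t)}\Big).
\end{equation}
The algorithm knows only $M,N,T,B,C$.

The definition contains every fixed matrix with $C$ distinct rows. It also contains any such matrix altered by a \emph{monotone adversary}, who may lower the means of non-golden items at any time. Our upper bounds extend to the i.i.d.\ sub-Gaussian noise of \cite{Blocked} at a logarithmic cost. To see this, condition the noise to have size $O(\sqrt{\log(2MT)})$, which shifts all means equally, and rescale.

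\section{Main Results}

\begin{thm}\label{thm:main}
Fix $C\ge2$. For all $M,N,T,B$ with $N\ge2L$, the minimax regret over instances with $C$ golden clusters is
\[
\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{\frac{NT}{M}}+\min\Big\{\frac{T}{\sqrt B},\ \sqrt{NB}\Big\}\Big\}\Big).
\]
\end{thm}

Since $T/\sqrt B=\sqrt{TL}$ and $\sqrt{NB}=\sqrt{TN/L}$, this is the rate stated in the abstract.

\begin{rmk}[The role of the budget]
For $B=T$ the rate is $\min\{T,\sqrt{T(1+N/M)}\}$, the same as for identical fixed rows. For $B=1$ or $B=\Theta(\log T)$, and $M\ge T$, it is $\min\{T,\sqrt N\}$ up to logarithms. The dependence on $B$ is not monotone, because a larger budget also strengthens the benchmark. When $T\ge\sqrt N$, the blocking term peaks at $B\approx T/\sqrt N$, where it equals $\sqrt T\,N^{1/4}$.
\end{rmk}

Theorem~\ref{thm:main} follows from the next three results.

\begin{thm}\label{thm:gossip}
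\texttt{B-GOSSIP} runs in polynomial time. On every instance with $C$ golden clusters it satisfies
\[
\Reg(T)=O\Big(\sqrt{CT(L+N/M)}\,\log^3(3MNT)\Big).
\]
\end{thm}

The second upper bound holds well beyond Definition~\ref{def:model}. Call a tuple $(S_1,\dots,S_M)$ of $L$-element sets an \emph{allocation}.

\begin{thm}\label{thm:scan}
For every nonempty set $\Pi$ of allocations there is an algorithm with the following property. Let $(S_u)\in\Pi$, and suppose only that $\mu^t_{uj}\ge P_{uj}$ always holds for $j\in S_u$. Then the quantity \eqref{eq:reg} is at most
\[
\sqrt{\frac{2NB\log|\Pi|}{M}}+5\sqrt{NB\,(1+\log(T+1))}.
\]
\end{thm}

Let $\Pi$ consist of all allocations with at most $C$ distinct sets. Then $\log|\Pi|\le M\log C+CL\log N$, and the bound becomes
\begin{equation}\label{eq:catalog}
\widetilde O\big(\sqrt{NB}+\sqrt{CNT/M}\big).
\end{equation}
In particular, on an \emph{arbitrary} fixed matrix one can compete at this rate with the best segmentation of the users into $C$ groups with one catalog each, which is the benchmark of \cite{KPR}.

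\begin{thm}\label{thm:lb}
Let $N\ge2L$. For every algorithm, there are instances with binary rewards of each of the following kinds.
\begin{enumerate}
\item[(a)] A stationary instance with identical users on which $\Reg(T)\ge c\min\{T,\sqrt{NT/M}\}$.
\item[(b)] An instance with two golden clusters on which $\Reg(T)\ge c\sqrt{T\min\{L,N/L\}}\,/\log(2M)$.
\end{enumerate}
The instance in (b) is a matrix with two distinct rows, altered by a monotone adversary who looks only at each user's own past responses.
\end{thm}

Part (a) is a standard change-of-measure argument \cite{LS20}, included for completeness. Part (b) is the new obstruction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, take the best of Theorem~\ref{thm:gossip}, \eqref{eq:catalog} and the trivial bound $T$. The choice depends only on known parameters. For the lower bound, take the larger of the two bounds in Theorem~\ref{thm:lb}.
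\end{proof}

Our last result removes the adversary.

\begin{thm}\label{thm:static}
Let $N\ge21L$. For every algorithm, there is a stationary instance with two golden clusters and Bernoulli rewards on which
\[
\Reg(T)\ge\frac{c}{\log^{5/2}(MNT)}\sqrt{T\min\Big\{L,\ \frac NL,\ \Big(\frac{N^2}{ML}\Big)^{1/3}\Big\}}.
\]
\end{thm}

\begin{rmk}[Fixed matrices]
If $N^2\ge ML^4$, the third term is at least $L$. The rate of Theorem~\ref{thm:main} is then also the minimax rate over stationary instances. (If in addition $2L\le N<21L$, then $M$ and $L$ are bounded and Theorem~\ref{thm:lb}(a) suffices.) A polynomial loss persists outside this range. For $M=N\ge21T$ and $B=1$, the bound is $\widetilde\Omega(\min\{T,\,N^{1/6}T^{1/3}\})$, compared with $\widetilde O(\sqrt T)$ without blocking. This does not contradict \cite{Blocked}, since users in a cluster have different rows here.
\end{rmk}

\section{The \texttt{B-GOSSIP} and \texttt{B-SCAN} Algorithms}

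We regard each item as having $B$ \emph{copies} per user. Every recommendation uses one copy.

\subsection{\texttt{B-GOSSIP}}

Set
\[
\lambda=\log(3MNT),\qquad D=2L+7,\qquad W=2N+4MD,\qquad \Gamma=\lambda\sqrt{CTW/M}.
\]
The algorithm runs in stages. When $T'$ rounds remain, the next stage has $\tau=\lceil T'/2\rceil$ rounds. Only the counts of used copies carry over between stages. Within a stage let $\varepsilon=\Gamma/\tau$. The \emph{scales} are the numbers $\Delta\in\{\frac12,\frac14,\dots\}$ with $\Delta\ge\varepsilon$, and for each scale we put
\[
h_\Delta=\lambda/\Delta,\qquad n_\Delta=\lceil\lambda/\Delta^2\rceil,\qquad r_\Delta=\varepsilon\Delta/(4\lambda).
\]
Note that $\sum_\Delta r_\Delta n_\Delta\le\sum_\Delta\varepsilon/(2\Delta)\le1$.

\medskip\noindent\textbf{Trials.} A \emph{trial} $(j,z,\Delta)$ of a user is a bet that item $j$ pays her at least the \emph{level} $z$. Playing the trial means recommending $j$. Its \emph{deficit} is the sum of $z-\text{reward}$ over its plays, and it is \emph{killed} once the deficit exceeds $h_\Delta$. A new trial is first \emph{tested}: it is played in consecutive rounds until it has $n_\Delta$ plays, it is killed, its item is blocked, or the stage ends. A trial is \emph{live} if it has at least $n_\Delta$ plays, has not been killed, and its item is unblocked. Let $y_t$ be the highest level of the user's live trials at the start of round $t$, or $0$ if she has none.

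\medskip\noindent\textbf{Lists.} At the start of each round, every user publishes a \emph{$\Delta$-list} with $D$ slots for each scale. She ranks the items that have a live trial of scale $\Delta$ by the highest level of such a trial. The list holds the top $L+6$ of these items, her at most $L$ blocked items, and the item she is testing. Unused slots are empty.

\begin{algorithm}[ht]
\caption{\texttt{B-GOSSIP}: one round for user $u$ (users randomize independently)}
\begin{algorithmic}[1]
\STATE If a test is in progress, play its trial and end the round. Otherwise the round is \emph{free}.
\STATE Pick scale $\Delta$ with probability $r_\Delta$, and no scale with the remaining probability.
\STATE If a scale was picked, toss a fair coin. On heads, draw a uniform item of $[N]$. On tails, read a uniform slot of the $\Delta$-list of a uniform user.
\STATE If this produced an item $j$ unblocked for $u$, create the trial $(j,y_t+\Delta,\Delta)$ and begin its test in this round.
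\STATE Otherwise play the live trial of highest level. If there is none, recommend any unblocked item.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Proof Sketch of Theorem~\ref{thm:gossip}.} A trial falls short of its level by at most $2h_\Delta$ in total, so it is enough that users play high levels. Suppose a user's level is about $\Delta$ below the means of many unused golden items. If she tests one of them, it stays on her list for the rest of the stage. Each such item therefore spreads exponentially among the users who need it, which bounds the time they spend at a low level. Appendix~\ref{app:gossip} gives the details.

\subsection{\texttt{B-SCAN}}

\texttt{B-SCAN} is given a finitely supported prior on instances. It replaces each reward $R$ by a Bernoulli variable with mean $R$, and bases its posterior on these bits.

\begin{algorithm}[ht]
\caption{\texttt{B-SCAN}}
\begin{algorithmic}[1]
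\STATE For each user independently, put her $NB$ copies in a queue in uniformly random order.
\FOR{$t=1,\dots,T$}
\STATE For each user $u$ and copy $i$, let $m^t_{ui}$ be the posterior probability that the item of $i$ lies in $S_u$.
\STATE For each user $u$, remove copies from the front of her queue one at a time. Accept copy $i$ with probability $m^t_{ui}$, and otherwise discard it. Stop at the first acceptance and recommend that item.
\STATE If her queue is empty before an acceptance, the round \emph{fails} for $u$. Recommend any unblocked item.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Proof Sketch of Theorem~\ref{thm:scan}.} Every copy is considered at most once, so the total variance of the importance-weighted losses is at most $NB$ per user. The entropy $\log|\Pi|$ is paid once for all $M$ users. The true golden copies are spread evenly through the queue, and this makes the scan finish within $O(\sqrt T)$ rounds of the horizon, however the posterior moves. The resulting bound holds for every prior, and the minimax theorem converts it into a worst-case bound. Appendix~\ref{app:scan} gives the details.

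\section{Conclusion and Future Work}

When users agree only on their golden items, blocking adds $\min\{L,N/L\}$ effective arms per user. This gives the minimax regret at every budget, with no assumptions on rank, incoherence, gaps or cluster sizes.

The results have three limitations. The worst-case algorithm of Theorem~\ref{thm:scan} comes from duality, and we do not have an efficient version. Our bounds match only for a fixed number of clusters. For stationary instances, we do not know whether the third term of Theorem~\ref{thm:static} is attainable when it is the smallest.

\appendix

\section{Detailed Proof of Theorem~\ref{thm:gossip}}\label{app:gossip}

\subsection{Reducing regret to levels}

Fix a user $u$. Let $R_t$ be her reward in round $t$ and $\mu_t$ its conditional mean. The first lemma plays the role of the swapping argument in \cite{Blocked}.

\begin{lemma}\label{lem:swap}
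Let $v_t$ be the $(T-t+1)$-th largest mean among her golden copies that are unused at the start of round $t$. Then $B\sum_{j\in S_u}P_{uj}-\sum_t\mu_t\le\sum_t(v_t-\mu_t)_+$.
\end{lemma}
\begin{proof}
Let $V_t$ be the sum of the $T-t+1$ largest such means. Then $V_1=B\sum_{j\in S_u}P_{uj}$ and $V_{T+1}=0$. If round $t$ uses a golden copy with mean above $v_t$, then $V_t-V_{t+1}=\mu_t$. Otherwise $V_t-V_{t+1}=v_t$. Sum over $t$.
\end{proof}

There are $O(\log 2T)$ stages. A stage without scales has $\tau<2\Gamma$ and contributes at most $2\Gamma$. Fix a stage with $J\ge1$ scales, and note that $J\le\log_2T$. From now on, sums over $t$ run over this stage.

Throughout the stage $T-t+1\ge\tau$. Hence we may define $w_t$ as the $\tau$-th largest mean among the user's unused golden copies. It is non-increasing in $t$, and $\theta_u\le v_t\le w_t$. Let $G_t=(w_t-y_t)_+$ in free rounds and $G_t=0$ otherwise.

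\begin{lemma}\label{lem:levels}
$\E\sum_t(w_t-\mu_t)_+\le2\,\E\sum_tG_t+\Gamma J/2$.
\end{lemma}
\begin{proof}
Let $z_t$ be the level of the trial played in round $t$, or $0$ if no trial is played. Set $\chi_t=0$ if no trial is played, or if the trial's item is golden with mean at least $z_t$. Set $\chi_t=1$ otherwise. Then
\begin{equation}\label{eq:split}
(w_t-\mu_t)_+\le(w_t-z_t)_++\chi_t(z_t-\mu_t).
\end{equation}
Indeed, if $\chi_t=0$ then $\mu_t\ge z_t$. If $\chi_t=1$, then either the item is golden and $z_t>\mu_t$, or it is not golden and $w_t\ge\mu_t$.

The value $\chi_t$ is determined before $R_t$ is drawn, and it is the same for all plays of a trial. So the last term of \eqref{eq:split}, summed over $t$, has the same expectation as the sum of the final deficits of the trials with $\chi=1$. A live trial satisfies $n_\Delta(z-1)\le h_\Delta\le n_\Delta\Delta$, so its level is at most $3/2$. Thus every level is at most $2$, and every deficit is at most $h_\Delta+2\le2h_\Delta$. The expected number of trials of scale $\Delta$ is at most $\tau r_\Delta$. The total is therefore at most $\sum_\Delta2\tau r_\Delta h_\Delta=\Gamma J/2$.

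The first term of \eqref{eq:split} equals $G_t$ in a free round that starts no test. Over a test of scale $\Delta$ started in round $t$, it sums to at most $n_\Delta G_t$. Its expected total is at most $(1+\sum_\Delta r_\Delta n_\Delta)\,\E\sum_tG_t\le2\,\E\sum_tG_t$.
\end{proof}

\subsection{The spread of golden items}

Call round $t$ \emph{clean} if the following holds for every trial of every user. For each $n$ such that the trial was played at least $n$ times before round $t$, the sum of $R-\mu$ over its first $n$ plays has absolute value at most $n\Delta+h_\Delta$.

By Hoeffding's lemma, $\exp(\pm8\Delta\sum(R-\mu)-8n\Delta^2)$ is a supermartingale in $n$. By the maximal inequality, a trial ever violates the condition with probability at most $2e^{-8\lambda}$. There are at most $MT$ trials, so all rounds are clean with probability at least $1-1/T$.

Fix a scale $\Delta$. User $u$ \emph{needs} item $j$ in round $t$ if the round is clean and free for her, $2\Delta\le G_t<4\Delta$, and $j$ is an unblocked golden item with $P_{uj}\ge w_t$. She has a \emph{success} on $j$ if she needs $j$ and starts a test of $j$ at scale $\Delta$ in that round.

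\begin{lemma}\label{lem:list}
After a success of $u$ on $j$, the item $j$ is on her $\Delta$-list in every later clean round of the stage. She has at most two successes on $j$ in the stage.
\end{lemma}
\begin{proof}
The new trial has level $z=y_t+\Delta$, so $\theta_u-3\Delta<z\le P_{uj}-\Delta$. Consider a later clean round. After any number $n$ of plays so far, the deficit was at most $-n\Delta+(n\Delta+h_\Delta)=h_\Delta$. So the trial has not been killed. If $j$ is blocked or under test, it is listed. Otherwise the trial is live, and it suffices to show that at most six non-golden items have a live trial of scale $\Delta$ and level at least $z$.

Let $z'$ be the level of such a trial. Its first $n_\Delta$ plays give
\[
n_\Delta z'\le h_\Delta+n_\Delta\theta_u+(n_\Delta\Delta+h_\Delta)\le n_\Delta(\theta_u+3\Delta).
\]
Hence $z'\in(\theta_u-3\Delta,\theta_u+3\Delta]$. If two trials of scale $\Delta$ are live together, the earlier one was live when the later one was created. Their levels therefore differ by at least $\Delta$, and at most six fit in this interval.

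Finally, in every later clean free round in which $j$ is unblocked, the user's level is at least $z$. Since $w_t$ does not increase, $G$ is below $3\Delta$ in such rounds after one success. It is below $2\Delta$ after two, so she cannot need $j$ again.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $f_t$ be the number of users who need $j$ in round $t$. Then $\E\sum_tf_t\le3W\lambda/r_\Delta$.
\end{lemma}
\begin{proof}
Let $b_t$ be one plus the number of successes on $j$ before round $t$. By Lemma~\ref{lem:list}, $b_t\le2M+1$, and in a clean round at least $(b_t-1)/2$ users list $j$. Given the past, the users who need $j$ succeed independently, each with probability at least
\[
r_\Delta\Big(\frac1{2N}+\frac{b_t-1}{4MD}\Big)\ge\frac{r_\Delta b_t}{W}.
\]
So $b_{t+1}-b_t$ dominates a binomial variable $\xi$ with mean $\bar\xi=f_tr_\Delta b_t/W\le b_t$. We have $\E[\xi(b_t+\xi)]\le\bar\xi(b_t+1+\bar\xi)\le3b_t\bar\xi$. If $f_t>0$, Cauchy--Schwarz gives
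\[
\E\log\Big(1+\frac{\xi}{b_t}\Big)\ge\E\frac{\xi}{b_t+\xi}\ge\frac{\bar\xi^{\,2}}{\E[\xi(b_t+\xi)]}\ge\frac{f_tr_\Delta}{3W}.
\]
The increments of $\log b_t$ sum to at most $\log(2M+1)\le\lambda$, which proves the lemma.
\end{proof}

\subsection{Final regret analysis}

Let $U_\Delta$ count the pairs of a user and a clean round with $2\Delta\le G_t<4\Delta$. By the definition of $w_t$, the user needs at least $\tau/B$ items in each such pair. At most $CL$ items are golden for anyone. Lemma~\ref{lem:spread} gives
\[
\E U_\Delta\le\frac B\tau\cdot CL\cdot\frac{3W\lambda}{r_\Delta},\qquad\text{so}\qquad
\frac{4\Delta\,\E U_\Delta}{M}\le\frac{48\,CTW\lambda^2}{M\Gamma}=48\Gamma .
\]
A clean round that is counted at no scale has $G_t<4\varepsilon$. Rounds that are not clean contribute at most $1$ per user in expectation. Averaged over users, $\E\sum_tG_t\le48\Gamma J+4\Gamma+1$. Lemmas~\ref{lem:swap} and~\ref{lem:levels}, summed over stages, give $\Reg(T)=O(\Gamma\log^2 2T)$. Since $W\le2N+36ML$, Theorem~\ref{thm:gossip} follows. \qed

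\section{Detailed Proof of Theorem~\ref{thm:scan}}\label{app:scan}

Here an instance consists of an environment, an allocation $(S_u)\in\Pi$, and numbers $P_{uj}\in[0,1]$ satisfying the hypothesis. There are finitely many deterministic budget-respecting algorithms that see only the reward bits. Each instance gives a bounded vector of regrets indexed by these algorithms. Apply the minimax theorem to the closed convex hull of these vectors. It shows that it suffices to prove the bound on average over an arbitrary finitely supported prior, using an algorithm that knows the prior. We use \texttt{B-SCAN}. It respects the budget, because accepted copies are distinct and no copy is accepted after a failure.

Let $\mathcal F_t$ record the copies scanned, the acceptance coins and the reward bits before round $t$. Let $\mathcal G_t$ also contain the instance and the earlier real-valued rewards. Given $\mathcal G_t$, the remaining queues are in independent uniform orders.

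Let $q_t$ be the posterior on $\Pi$ given $\mathcal F_t$. For $\pi\in\Pi$, let $X^\pi_{ui}\in\{0,1\}$ indicate that $\pi$ allocates the item of copy $i$ to $u$. Write $X$ for the indicator of the true allocation, and call copy $i$ golden for $u$ if $X_{ui}=1$. Thus $m^t=\E[X\mid\mathcal F_t]$ and $\sum_iX_{ui}=T$.

Put $n=NB$. Let $s^t_{ui}$ be the probability, given $\mathcal F_t$, that copy $i$ of user $u$ is scanned in round $t$. It is then accepted with probability $s^t_{ui}m^t_{ui}$. These probabilities are the same given $\mathcal G_t$. A copy is scanned at most once, so $\E\sum_{t,i}s^t_{ui}\le n$.

\subsection{Regret decomposition}

Let $F_u$ be the number of failed rounds of $u$. For a copy $i$ of item $j$, put $g^t_{ui}=s^t_{ui}(1-\mu^t_{uj})\one\{m^t_{ui}>0\}$. Call one minus the reward the \emph{loss}. The user's expected total loss is at most $\E\sum_{t,i}m^t_{ui}g^t_{ui}+\E F_u$. The benchmark's loss is the sum of $1-P_{uj}$ over all golden copies. Keeping only the scanned copies and using $\mu^t_{uj}\ge P_{uj}$, its expectation is at least $\E\sum_{t,i}X_{ui}g^t_{ui}$. Hence
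\begin{equation}\label{eq:decomp}
M\,\E\,\Reg(T)\le\E\sum_t\langle m^{t+1}-X,g^t\rangle+\E\sum_t\langle m^t-m^{t+1},g^t\rangle+\sum_u\E F_u .
\end{equation}
The next three lemmas bound these terms in order.

\begin{lemma}\label{lem:info}
$\E\sum_t\langle m^{t+1}-X,g^t\rangle\le\sqrt{2Mn\log|\Pi|}$.
\end{lemma}
\begin{proof}
If copy $i$ of user $u$ is accepted in round $t$, let $\hat g^t_{ui}$ be one minus her reward bit, divided by $m^t_{ui}$. Otherwise let $\hat g^t_{ui}=0$. Then $\E[\hat g^t\mid\mathcal G_t]=g^t$, and $\hat g^t$ is $\mathcal F_{t+1}$-measurable. So $\E\langle X,g^t\rangle=\E\langle X,\hat g^t\rangle=\E\langle m^{t+1},\hat g^t\rangle$, which gives
\[
\E\langle m^{t+1}-X,g^t\rangle=\E\sum_\pi q_{t+1}(\pi)\langle X^\pi,g^t-\hat g^t\rangle .
\]
Let $V_t(\pi)=\sum X^\pi_{ui}s^t_{ui}/m^t_{ui}$, summed over the pairs with $m^t_{ui}>0$. For $\eta>0$ define
\[
\phi(\pi)=\eta\langle X^\pi,g^t-\hat g^t\rangle-\eta^2V_t(\pi)/2 .
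\]
Given $\mathcal G_t$, the variables $Y_u=\sum_iX^\pi_{ui}\hat g^t_{ui}$ are nonnegative and independent across users. Each has at most one nonzero term, so $\sum_u\E[Y_u^2\mid\mathcal G_t]\le V_t(\pi)$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ now gives $\E[e^{\phi(\pi)}\mid\mathcal G_t]\le1$.

The variational inequality for relative entropy holds pointwise:
\[
\sum_\pi q_{t+1}(\pi)\phi(\pi)\le\KL(q_{t+1}\|q_t)+\log\sum_\pi q_t(\pi)e^{\phi(\pi)} .
\]
By Jensen's inequality, the last term has nonpositive expectation. Since $V_t$ is $\mathcal F_t$-measurable, $\E\sum_\pi q_{t+1}(\pi)V_t(\pi)=\E\sum_\pi q_t(\pi)V_t(\pi)\le\E\sum_{u,i}s^t_{ui}$. The expected relative entropies telescope to at most $\log|\Pi|$. The sum in the lemma is therefore at most $\log|\Pi|/\eta+\eta Mn/2$. Optimize over $\eta$.
\end{proof}

For the other two terms, fix a user and drop her index. Let $z_p$ be the number of golden copies in positions $p,\dots,n$ of her initial queue. The golden positions form a uniformly random $T$-subset of $[n]$.

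\begin{lemma}\label{lem:drift}
$\E\sum_{t,i}s^t_i\,|m^{t+1}_i-m^t_i|\le\sqrt{3n(1+\log(T+1))}$.
\end{lemma}
\begin{proof}
Martingale increments are orthogonal, so $\E\sum_{t,i}(m^{t+1}_i-m^t_i)^2\le\E\sum_iX_i^2=T$. By Cauchy--Schwarz, it remains to show that $\E\sum_{t,i}(s_i^t)^2\le3(n/T)(1+\log(T+1))$.

Let $Z_t$ be the number of golden copies in the queue at the start of round $t$, and let $\omega=\E[Z_t\mid\mathcal F_t]$. Then $\omega$ is the sum of $m^t_i$ over the queue. Generate the remaining order from independent uniform marks in $[0,1]$. For a copy $i$ in the queue, with the product taken over the other copies in the queue,
\[
s^t_i=\int_0^1\prod_{i'\ne i}(1-xm^t_{i'})\,dx\le\int_0^1e^{-x(\omega-1)_+}dx\le\frac3{1+\omega}\le\E\Big[\frac3{1+Z_t}\,\Big|\,\mathcal F_t\Big].
\]
The sum $\sum_is^t_i$ is the expected number of copies scanned in round $t$, given $\mathcal G_t$. Every position $p$ scanned in that round has $z_p\le Z_t$. Therefore
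\[
\E\sum_{t,i}(s^t_i)^2\le3\,\E\sum_{p=1}^n\frac1{1+z_p}.
\]
By symmetry of the gaps between golden positions, each value $k\in\{0,\dots,T\}$ is taken by $z_p$ at no more than $(n+1)/(T+1)\le n/T$ positions in expectation. Summing $1/(1+k)$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:fail}
$\E F_u\le3\sqrt T$.
\end{lemma}
\begin{proof}
For the analysis, continue the scan after round $T$ to the end of the queue, using $m^{T+1}$. Let $I_p$ indicate acceptance at position $p$. Then $F_u=(T-\sum_pI_p)_+$.

Let $\mathcal H_p$ consist of the copies and coins at positions before $p$, together with $\mathcal F_t$ for the round $t\le T+1$ in which $p$ is scanned. This is a filtration. Scanning within a round reveals nothing about the instance, and the next copy is uniform among those remaining. Hence
\[
a_p:=\E[I_p\mid\mathcal H_p]=\E\Big[\frac{z_p}{n-p+1}\,\Big|\,\mathcal H_p\Big].
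\]
The martingale $\sum_p(I_p-a_p)$ has second moment at most $\E\sum_pa_p=T$. With $k=n-p+1$, the variable $z_p$ is hypergeometric, so $z_p/k$ has mean $T/n$ and variance at most $T/(nk)$. Thus
\[
\E\Big|\sum_pa_p-T\Big|\le\sum_{k=1}^n\sqrt{\frac T{nk}}\le2\sqrt T .
\]
Adding the two bounds proves the lemma.
\end{proof}

Substitute Lemmas~\ref{lem:info}--\ref{lem:fail} into \eqref{eq:decomp}, using $0\le g^t\le s^t$ and $T\le n$. This proves Theorem~\ref{thm:scan}. \qed

\section{Proof of Lower Bound (Theorem~\ref{thm:lb})}\label{app:lb}

In all lower bounds we draw the instance at random, so the algorithm may be taken to be deterministic. We encode a binary reward $R$ as a \emph{response} $2R-1\in\{\pm1\}$, and call its conditional mean the \emph{bias}. Let $n_{uj}$ be the number of times $u$ receives $j$.

\subsection{Part (a)}

Make each item \emph{good} independently with probability $p=L/(4N)\le1/8$. For every user, good items have bias $\varepsilon=\frac15\min\{1,\sqrt{N/(MT)}\}$ and other items have bias $0$. Let $G$ be the number of good items. Since $(G-L)_+\le G(G-1)/(2L)$, we have $\E\min\{G,L\}\ge L/4-L/32=7L/32$.

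Let $x_j=M^{-1}\sum_un_{uj}\in[0,B]$ and $\bar x_j=\E[x_j\mid j\text{ not good}]$. Then $\sum_j\bar x_j\le T/(1-p)\le8T/7$. The relative entropy from the transcript law with $j$ not good to the law with $j$ good is at most $M\varepsilon^2\bar x_j$. By Pinsker's inequality, $\E[x_j\mid j\text{ good}]\le\bar x_j+B\varepsilon\sqrt{M\bar x_j/2}$. Cauchy--Schwarz gives
\[
p\sum_j\E[x_j\mid j\text{ good}]\le\frac T7+\frac{T\varepsilon}4\sqrt{\frac{4MT}{7N}}\le\frac T7+\frac T{20}.
\]
The expected regret is at least $\frac{\varepsilon T}2(\frac7{32}-\frac17-\frac1{20})\ge c\,\varepsilon T$. \qed

\subsection{A coupling lemma}

The remaining constructions have a random hidden set $S$. Put $n_u=\sum_{j\in S}n_{uj}$. Each user has a \emph{tape} of responses, and her $i$-th recommendation from $S$ is answered by its $i$-th entry. The tapes are independent of each other, of $S$, and of the responses that other items would give.

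\begin{lemma}\label{lem:tape}
Suppose worlds $0$ and $1$ differ only in the law of the tapes. Suppose also that the two laws of the first $k$ entries of a tape are within total variation $\beta$. Then
\[
\E_1n_u\le\E_0n_u+T\big(M\beta+\Pr\nolimits_0(\max_vn_v>k)\big).
\]
\end{lemma}
\begin{proof}
Couple the first $k$ entries of all tapes so that they agree except with probability $M\beta$. Share $S$ and the responses to other items. If the entries agree and nobody reads beyond them in world $0$, the two transcripts coincide.
\end{proof}

\subsection{Part (b)}

Let $K=\lfloor N/L\rfloor\ge2$. Fix $L$ disjoint blocks of $K$ items, and form $S$ by choosing one uniform item from each block. Set
\[
k=\lceil2T/K+B\log(20M)\rceil,\qquad\varepsilon=\frac1{10\sqrt{k\log(20M)}} .
\]
Items outside $S$ have bias $0$ for everyone. Each user independently has type 1 with probability $3/4$, and type 2 otherwise.

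A type-1 user has bias $\varepsilon$ on $S$, which is her golden set. For a type-2 user, let $y_1,\dots,y_i$ be her responses to $S$ so far, and put $Z_i=\prod_{l\le i}(1+\varepsilon y_l)$. Her next response to $S$ has bias
\[
-\frac{3\varepsilon Z_i}{4-3Z_i}\quad\text{if }Z_0,\dots,Z_i\le\tfrac76,\qquad\text{and }0\text{ otherwise.}
\]
This lies in $[-7\varepsilon,0]\subset[-1,0]$. Her golden set consists of the first $L$ items outside $S$. The instance therefore has the form claimed in the theorem. Call this world $1$. In world $0$ all tapes are fair coins.

\medskip\noindent\textbf{The tapes are close.} Take $y\in\{\pm1\}^k$ with $Z_0,\dots,Z_{k-1}\le7/6$. A type-1 user produces it with probability $2^{-k}Z_k$. A type-2 user produces it with probability $2^{-k}(4-3Z_k)$, by induction from
\[
(4-3Z_i)\Big(1-\frac{3\varepsilon Z_i\,y_{i+1}}{4-3Z_i}\Big)=4-3Z_{i+1}.
\]
Averaging over the type gives exactly $2^{-k}$. So $\beta$ can be taken to be the probability that fair coins push some $Z_i$ above $7/6$. Since $Z_i\le\exp(\varepsilon\sum_{l\le i}y_l)$, Hoeffding's maximal inequality gives
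\[
\beta\le\exp\Big(-\frac{\log^2(7/6)}{2k\varepsilon^2}\Big)\le\frac1{20M}.
\]

\noindent\textbf{Few entries are read.} In world $0$ the transcript is independent of $S$. Given the transcript, $n_u$ is a sum of independent $[0,B]$-valued variables, one per block, with total mean at most $T/K$. Hence $\E_0e^{n_u/B}\le e^{2T/(KB)}$, and $\Pr_0(\max_vn_v>k)\le1/20$.

\medskip Lemma~\ref{lem:tape} gives $\E_1n_u\le T/2+T/10$. A type-1 user has regret $\frac\varepsilon2(T-n_u)$, and a type-2 user has nonnegative regret. The expected regret is thus at least $\frac\varepsilon2(\frac34T-\E_1n_u)\ge\frac3{40}\varepsilon T$. Finally, $k=O(\max\{TL/N,\,T/L\}\log 2M)$, which gives part (b). \qed

\section{Proof of the Stationary Lower Bound (Theorem~\ref{thm:static})}\label{app:static}

We keep the notation of Appendix~\ref{app:lb}. Set
\[
K=\Big\lfloor\frac{N-L}{2L}\Big\rfloor\ge10,\qquad\lambda=10\log(MNT),\qquad r=\lceil\log_2(100M)\rceil\le\lambda,
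\]
\[
a=\frac{c_0}{\sqrt\lambda}\min\Big\{\frac1{\sqrt B},\ \sqrt{\frac KT},\ \Big(\frac{K^2}{BMT^2}\Big)^{1/6}\Big\},
\]
where $c_0\le1/40$ is a small absolute constant.

\subsection{The construction}

\begin{lemma}\label{lem:moments}
There are distributions $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,0]\cup\{r^{-2}\}$ with the same first $r$ moments and with $\nu_1(\{r^{-2}\})\ge2/5$.
\end{lemma}
\begin{proof}
Let $\mathsf T_r$ be the Chebyshev polynomial, and let $x_0>\dots>x_r$ be the points of $[-1,0]$ with $\mathsf T_r(2x_i+1)=(-1)^i$. Lagrange interpolation gives weights $\ell_i$ of sign $(-1)^i$ such that $p(r^{-2})=\sum_i\ell_ip(x_i)$ for all polynomials $p$ of degree at most $r$. Thus $\sum_i\ell_i=1$ and $\sum_i|\ell_i|=\mathsf T_r(1+2r^{-2})\le\cosh2<4$. The measures $\sum_i(\ell_i)_+\delta_{x_i}$ and $\delta_{r^{-2}}+\sum_i(-\ell_i)_+\delta_{x_i}$ have equal moments of orders $0,\dots,r$, and their common mass is below $5/2$. Normalize them.
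\end{proof}

The first $L$ items are \emph{safe} and have bias $0$. Every other item is independently a \emph{loner} with probability $1/2$, and otherwise gets a uniform label in $[K]$. A \emph{genre} is either a label class or a single loner. Let $S$ be the genre with label $1$.

For every user and genre, draw an independent number $\xi$. The user has bias $a\xi$ on all items of that genre. In world $0$, every $\xi$ has law $\nu_0$. In world $1$, those belonging to $S$ have law $\nu_1$ instead.

Every realization of world $1$ is stationary and has two golden clusters. For users with positive bias on $S$, take the first $L$ items of $S$, padded with the first safe items if $|S|<L$. For all other users, take the safe items.

We show that in world $0$ no user is likely to receive many recommendations from $S$. Until Appendix~\ref{app:finish}, all probabilities refer to world $0$, with the variables $\xi$ integrated out. By symmetry among the labels, $\E n_u\le T/K$.

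\subsection{Learning the genre of one item}

Reveal the responses of each round one user at a time. For a non-safe item $j$, define its running \emph{exposure} by
\[
e_j=\sum_un_{uj}\sum_{i\in S\setminus\{j\}}n_{ui}.
\]
It is a function of the transcript and of the labels of the other items. Call $j$ \emph{heavy} once $e_j$ exceeds $e_*:=1/(1600a^4\lambda^2)$. Put $\delta=5MTe^{-\lambda}$, so that $MNB\delta\le1/200$.

\begin{lemma}\label{lem:one}
Let $f\in[0,b]$ be a function of the other items' labels and of the transcript, stopped at the response that makes $j$ heavy (or complete, if there is none). Then
\[
\E[f\,\one\{j\in S\}]\le\frac2K\,\E[f\,\one\{j\text{ is a loner}\}]+b\delta .
\]
\end{lemma}
\begin{proof}
Fix the other labels. We compare the law of the stopped transcript when $j\in S$ with its law when $j$ is a loner. The prior odds of these two cases are $1/K$. So it suffices to show that the likelihood ratio is at most $2$, except with probability $\delta$ under the first law.

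Each user has two relevant streams of responses, one to $j$ and one to $S\setminus\{j\}$. All other responses have the same conditional law in both cases. Biases are at most $a$ in absolute value. By Azuma's inequality, except with probability $4MTe^{-\lambda}$, every prefix of every such stream, with length $n$ and sum $\sigma$, satisfies
\begin{equation}\label{eq:stream}
|\sigma|\le an+\sqrt{2\lambda n}.
\end{equation}

Consider the next response in one stream, when the user's other stream has length $n$ and sum $\sigma$. This response raises $e_j$ by exactly $n$. Its conditional bias is $a$ times a posterior mean of $\xi$. The posterior uses both streams if $j\in S$, and only the current stream if $j$ is a loner.

For all $\xi\in[-1,0]$, the other stream's log-likelihood $\sum\log(1+a\xi y)$ has absolute value at most $\kappa=a|\sigma|+a^2n$. The two posteriors are therefore within total variation $1-e^{-2\kappa}$, and the two biases differ by $d\le a\min\{1,2\kappa\}$. Under \eqref{eq:stream}, treating $a^2n\le1$ and $a^2n>1$ separately, we get $d\le7a^2\sqrt{\lambda n}$. Use the bound $d\le a$ for the response that makes $j$ heavy. Up to the stopping time,
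\[
\sum d^2\le49a^4\lambda e_*+a^2\le\frac1{32\lambda}.
\]

Each increment of the log-likelihood ratio has absolute value at most $2d$ and conditional mean at most $2d^2$. The conditional means thus sum to at most $1/16$. Let $Q$ be the sum of the centered increments. By Hoeffding's lemma, $\exp(sQ-2s^2\sum d^2)$ is a supermartingale. Taking $s=4\lambda$, the event $\{Q\ge\frac12,\ \sum d^2\le\frac1{32\lambda}\}$ has probability at most $e^{-\lambda}$. Since $\frac12+\frac1{16}<\log2$, the lemma follows.
\end{proof}

\subsection{No user receives much of the hidden genre}

Let
\[
h=1+\frac{200MT^2}{K^2e_*},\qquad x_*=hB+\frac{4T}K+1,\qquad k=\lceil x_*\rceil+rB .
\]

\begin{lemma}\label{lem:few}
$\Pr(\max_un_u>k)\le3/100$.
\end{lemma}
\begin{proof}
Let $H$ be the number of items of $S$ that are heavy at the end. The exposures of the loners sum to at most $T\sum_un_u$, which has mean at most $MT^2/K$. Apply Lemma~\ref{lem:one} to $f=\one\{j\text{ becomes heavy}\}$ and sum over $j$. This gives $\E H\le2MT^2/(K^2e_*)+N\delta\le h/100$. Hence $\Pr(H>h)\le1/100$.

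Fix $u$ and let $A_x=\{n_u\ge x,\ H\le h\}$. Define $f_j=n_{uj}$ if $j$ never becomes heavy and $A_x$ holds for the given transcript with $j$ placed in $S$. Otherwise define $f_j=0$. Lemma~\ref{lem:one} applies to $f_j$ with $b=B$.

On $A_x$, heavy items contribute at most $hB$ to $n_u$, so $\sum_{j\in S}f_j\ge(x-hB)\one_{A_x}$. Now remove an item from $S$ while keeping the transcript fixed. This lowers $n_u$ by at most $B$ and increases no exposure. So every loner $j$ has $f_j\le n_{uj}\one_{A_{x-B}}$. Summing Lemma~\ref{lem:one} over $j$ gives
\[
(x-hB)\Pr(A_x)\le\frac{2T}K\Pr(A_{x-B})+NB\delta .
\]
For $x\ge x_*$ this yields $\Pr(A_x)\le\frac12\Pr(A_{x-B})+NB\delta$. Iterating $r$ times gives $\Pr(A_k)\le2^{-r}+2NB\delta$. A union bound over users, together with the bound on $H$, proves the lemma.
\end{proof}

\subsection{Final regret analysis}\label{app:finish}

We have $k=O(BMT^2a^4\lambda^2/K^2+T/K+B\lambda)$. By the choice of $a$, it follows that $ka^2\le1/4$ when $c_0$ is small enough.

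In world $w\in\{0,1\}$, the first $k$ entries of a tape have density
\[
\sum_{I\subseteq[k]}a^{|I|}\,\E_{\nu_w}[\xi^{|I|}]\prod_{i\in I}y_i
\]
with respect to fair coins. The terms with $|I|\le r$ agree by Lemma~\ref{lem:moments}. By Cauchy--Schwarz and Parseval's identity, the total variation distance is at most $(\sum_{s>r}\binom ksa^{2s})^{1/2}\le2^{-r}\le1/(100M)$. Lemmas~\ref{lem:tape} and~\ref{lem:few} now give
\[
\E_1n_u\le T/10+4T/100 .
\]

The size of $S$ is binomial with mean at least $L$. A median of a binomial variable is at least the integer part of its mean \cite{Median}, so $\E\min\{|S|,L\}\ge L/2$. In world $1$, the benchmark's expected reward per user therefore exceeds $T/2$ by at least $\frac a{2r^2}\cdot\frac25\cdot\frac T2$. Only items of $S$ can have positive bias, so the algorithm's expected reward exceeds $T/2$ by at most $\frac a{2r^2}\E_1n_u$. The expected regret is at least
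\[
\frac{aT}{2r^2}\,(0.2-0.14)=\frac{0.03\,aT}{r^2}.
\]
Substituting the value of $a$, with $K=\Theta(N/L)$, $B=T/L$ and $r\le\lambda$, proves Theorem~\ref{thm:static}. \qed

\end{document}
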